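# The Optimal Regret of Count-Based Randomized Exploration for Tabular Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Single Seed Randomization algorithm (SSR) of Xiong, Shen, Cui, Fazel and Du has regret $\widetilde O(H^{3/2}\sqrt{SAT})$ when its noise magnitude is computed from visit counts. It reaches the minimax rate $\widetilde O(H\sqrt{SAT})$ when it also uses empirical variances. We determine how far the first bound can be improved.

We consider count-based perturbations that decay at least as fast as $1/\sqrt n$, are not biased downward, and depend only logarithmically on the number of episodes. Their distribution, and their correlation across states, actions and steps, are otherwise essentially arbitrary. The best regret guarantee in this class is $\widetilde\Theta(H^{5/4}\sqrt{SAT})$. It is attained by a single seed that selects a random cutoff for the counts and leaves the agent greedy in all but an $H^{-1/2}$ fraction of the episodes. Every Gaussian or deterministic member of the class has worst-case regret $\widetilde\Omega(H^{3/2}\sqrt{SAT})$. Hence the Hoeffding-type bound for SSR is tight, and within this class randomization is polynomially better than every deterministic bonus.

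## 1 Introduction

We study regret in episodic time-inhomogeneous Markov decision processes (MDPs) with $S$ states, $A$ actions, horizon $H$ and $T=HK$ interactions. A standard way to explore is to plan in the empirical MDP after perturbing each reward by an amount that shrinks with the visit count. The perturbation may be a deterministic bonus [3, 12] or random noise [1, 11].

Xiong et al. [13] proposed SSR, which shares one Gaussian seed across an episode. They obtained regret $\widetilde O(H^{3/2}\sqrt{SAT})$ with a Hoeffding-type magnitude of order $H/\sqrt n$, and removed the remaining factor $\sqrt H$ with empirical variances. This leaves open whether that factor comes from the analysis, from the Gaussian seed, or from the use of counts alone. We show that the analysis is tight. A factor $H^{1/4}$ can be removed by using the seed differently, and the other $H^{1/4}$ is the price of counts.

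**Our Contributions.** The class of count-based rules is defined in Section 3.

- We prove that no rule in the class with logarithmic dependence on time can guarantee regret $o(H^{5/4}\sqrt{SAT})$ after both $K$ and $HK$ episodes. The rule may use any number of seeds with any correlation.
- We give a single-seed rule with leading regret term $\widetilde O(H^{5/4}\sqrt{SAT})$. It needs only an upper bound on $K$, which enters through its logarithm.
- We prove that Gaussian and deterministic rules cannot improve on $H^{3/2}\sqrt{SAT}$ beyond logarithmic factors, whatever their scale and covariance.

The table gives the coefficient of $\sqrt{SAT}$, up to logarithms.

| Exploration | Upper bound | Lower bound |
|---|---|---|
| Count-based, Gaussian or deterministic | $H^{3/2}$ [3, 13] | $H^{3/2}$ (Theorem 3) |
| Count-based, general distribution | $H^{5/4}$ (Theorem 1) | $H^{5/4}$ (Theorem 2) |
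| Unrestricted | $H$ [3, 13] | $H$ [6] |

**Main Challenge and Technical Overview.** Minimax optimal algorithms exist, so a lower bound above $H\sqrt{SAT}$ has to follow the dynamics of the rule. The upper bound cannot use the usual argument either: we show that reaching the Hoeffding width with constant probability already costs $\sqrt H$.

**1.** We play two MDPs against each other. One has $\Theta(H)$ noiseless decisions per episode and punishes frequent large perturbations. The other has one very noisy decision per episode and punishes rare ones. A combinatorial lemma makes this alternative exhaustive without any symmetry between actions.

**2.** In our algorithm, the seed selects which counts receive a bonus. Each cutoff controls how often the optimal policy meets counts of that order. Combining the cutoffs gives a Bernstein-type bound on the error of the greedy episodes, although no variance is ever computed.

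## 2 Related Work

The minimax rate is $\widetilde\Theta(H\sqrt{SAT})$ [3, 6]. Later work has addressed the burn-in cost [15] and the logarithmic factors [14]. For randomized value functions, the bounds of [1, 11] were improved in [13], whose planner and clipping we adopt.

The closest result on variance-free exploration is EQO of Lee and Oh [9]. It attains the minimax rate with a bonus $c_k/n$, where $c_k$ is of order $\sqrt k$ or $\sqrt K$ as a function of time. Bonuses of order $1/n$ were used earlier for pure exploration [10]. Some restriction on time dependence is therefore unavoidable in our lower bound, and we show that growth $k^\alpha$ is insufficient for every $\alpha<1/2$. Like [9], our upper bound controls underestimation instead of excluding it.

Agrawal and Goyal [2] used deterministic rewards to lower-bound the regret of Gaussian Thompson sampling. Huang, Hu and Pan [7] did so for a shared Gaussian seed in semi-bandits. Lemma 3 uses their case distinction. The trapping event in Lemma 4 is of the kind used to show that greedy bandit algorithms fail [4]. Randomizing only occasionally appears in $\epsilon$-Thompson sampling [8], and count thresholds go back to R-max [5].

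We know of no earlier lower bound above the minimax rate for the class studied here, and no earlier member of it that beats $H^{3/2}\sqrt{SAT}$.

## 3 Preliminaries

An MDP $M$ has a fixed initial state $s_1$, rewards in $[0,1]$ with means $R_x$, and transitions $P_x$. Here $x=(h,s,a)$ ranges over $X=HSA$ tuples. The regret is
$$\mathrm{Reg}(M,K)=\sum_{k\le K}\Gamma_k,\qquad \Gamma_k=V_1^*(s_1)-V_1^{\pi^k}(s_1).$$

Let $n_k(x)$ be the number of visits to $x$ before episode $k$, and let $N_k(x)=n_k(x)+1$. As in [13], $\hat R^k_x$ and $\hat P^k_x$ are the observed reward sum and transition counts, divided by $N_k(x)$. Given a perturbation $w_k$, the agent sets $\overline V_{H+1,k}=0$ and computes
$$\overline Q_{h,k}(s,a)=\hat R^k_x+\langle \hat P^k_x,\overline V_{h+1,k}\rangle+w_k(x),\qquad \overline V_{h,k}(s)=\mathrm{clip}_{2(H-h+1)}\Big(\max_a\overline Q_{h,k}(s,a)\Big),\tag{1}$$
where $\mathrm{clip}_b$ projects onto $[-b,b]$. The policy $\pi^k$ is greedy for $\overline Q$, with any fixed tie-breaking rule.

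**Definition 1 (count-based rule).** A rule has a deterministic *clock* $0<\beta_1\le\beta_2\le\cdots$ and a random array $z=(z_x)_x$ of functions $z_x:\{0,1,\dots\}\to\mathbb R$. In episode $k$ it draws a fresh copy $z^k$, called the seed, and uses
$$w_k(x)=\lambda_k(x)\,\beta_k\,\frac{z^k_x(n_k(x))}{\sqrt{N_k(x)}}.$$
The factor $\lambda_k(x)\in[1,2]$ may be any function of the past and of $z^k$. We require:

- **(A1)** Each $z_x$ is either nonnegative and nonincreasing, or nonpositive and nondecreasing.
- **(A2)** For all $h,s,n$, all $\tau>0$ and all nonempty action sets $\mathcal U$,
$$\mathbb P\Big(\min_{a\in\mathcal U}z_{h,s,a}(n)\le-\tau\Big)\le\mathbb P\Big(\max_{a\in\mathcal U}z_{h,s,a}(n)\ge\tau\Big).$$
- **(A3)** $B^2:=\mathbb E\max_x z_x(0)^2<\infty$.

The rule may depend on $H,S,A$. Condition (A2) holds whenever $z$ is nonnegative or has the same law as $-z$.

SSR with Hoeffding-type noise, written $\mathsf{SSR}_{\rm Ho}$, is the rule with $z_x\equiv H\hat z$ for one $\hat z\sim\mathcal N(0,1)$, with $\beta_k=\sqrt{\log(2Xk^2)}$ and $\lambda_k=1+1/(\beta_k\sqrt{N_k})$. The class also contains the independent Gaussian noise of [11] and the usual $1/\sqrt n$ and $1/n$ bonuses.

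We measure a rule by its *overhead* relative to the minimax rate,
$$\rho(K)=\sup_M\frac{\mathbb E\,\mathrm{Reg}(M,K)}{H\sqrt{SAT}},\qquad H\sqrt{SAT}=H\sqrt{XK}.$$
Throughout, $c$ denotes a positive absolute constant whose value may change.

## 4 Main Results

### 4.1 Algorithm

**Algorithm 1 (Random Cutoff).** The inputs are a probability $p\in(0,1]$ and an upper bound $\bar K\ge2$ on the number of episodes. Set
$$J=\lceil\log_2\bar K\rceil,\qquad L=\ln(8HSX\bar K^2),\qquad N_0=(24J)^2H^2L.$$
In episode $k$:

1. Draw a seed $\xi_k$. It equals $0$ with probability $1-p$ and is otherwise uniform on $\{1,\dots,J\}$.
2. If $\xi_k=0$, set $w_k=0$. Otherwise set
$$w_k(x)=\left(\sqrt{\frac{N_0}{N_k(x)}}+\frac{2HN_0}{N_k(x)}\right)\mathbf 1\{N_k(x)\le2^{\xi_k}N_0\}.$$
3. Plan by (1) and play the greedy policy.

This is a count-based rule with $\beta_k=\lambda_k=1$ and $B=\widetilde O(H^3)$. The notation $\widetilde O$ hides factors polylogarithmic in $H,S,A,\bar K$.

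**Rare exploration.** A Hoeffding-type bonus is larger than necessary by a factor $\sqrt H$ when summed over an episode. Using it with probability $p$ multiplies its total cost by $\sqrt p$.

**Random cutoff.** Without a cutoff, a path through $H$ moderately visited tuples can be more attractive than a path through one rarely visited tuple of high variance. The cutoff reserves a share of the exploring episodes for each scale of counts.

### 4.2 Regret Analysis

**Theorem 1.** For every MDP and every $K\le\bar K$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Reg}(M,K)\le\widetilde O\left(\Big(\sqrt{Hp}+\frac1{\sqrt p}\Big)H\sqrt{SAT}+\frac{H^4SA+H^3S^2A}{p}\right).$$
For $p=H^{-1/2}$ and $T\ge H^{6.5}SA+H^{4.5}S^3A$, this is $\widetilde O(H^{5/4}\sqrt{SAT})$.

For the lower bounds, assume $H,S,A\ge4$ and define
$$\Lambda_j=\frac{\beta_{H^jK}}{\beta_{\lceil K/2\rceil}}\quad(j=1,2),\qquad \mathcal E(K)=12X(\beta_KB+H\sqrt S)\sqrt{K\ln(eK)}.$$
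Call $K$ *large* if $K\ge C_0X\Lambda_2\,\mathcal E(H^2K)$, where $C_0$ is a sufficiently large absolute constant. For a constant clock or the clock of SSR, every $K\ge\mathrm{poly}(H,S,A,\beta_1B)$ is large and has $\Lambda_1\le\Lambda_2\le2$.

**Theorem 2.** For every count-based rule, every large $K$ and every $p\in[1/H,1]$,
$$\rho(K)\ge c\,\frac{\sqrt{Hp}}{\Lambda_1}\qquad\text{or}\qquad\rho(HK)\ge\frac c{\sqrt p}.$$
In particular, if $\Lambda_1\le2$, then $\max\{\rho(K),\rho(HK)\}\ge cH^{1/4}$.

**Theorem 3.** Consider a count-based rule in which every $z_x(n)$ is Gaussian with nonnegative mean, with zero variance allowed. For every large $K$,
$$\max\{\rho(K),\rho(H^2K)\}\ge\frac{c\sqrt H}{\Lambda_2\sqrt{\ln(HA)}}.$$
The logarithm can be omitted when $z$ is deterministic. Moreover, $\mathsf{SSR}_{\rm Ho}$ has $\rho(K)\ge c\sqrt H$ for every large $K$.

Theorems 1 and 2 identify the exponent $5/4$ and show that one seed is enough to attain it. Theorems 1 and 3 separate randomized from deterministic rules by a factor $\widetilde\Omega(H^{1/4})$.

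For a clock $\beta_k=k^\alpha$ with $0\le\alpha<1/2$, all sufficiently big $K$ are large. Taking $p=H^{\alpha-1/2}$ in Theorem 2 gives overhead at least $cH^{(1-2\alpha)/4}$. The growth exponent $1/2$ used by EQO is therefore the smallest that can give the minimax rate.

Two values of $K$ appear in the lower bounds because a $1/n$ bonus can be tuned to one of them [9]. If every $z_x$ is constant in $n$, as for Hoeffding-type magnitudes, both lower bounds hold for $\rho(K)$ alone (Appendix G).

## 5 Proof Outline

Complete proofs are in the appendices.

### 5.1 Restless and Calm Sites

Let $h_0=\lfloor H/4\rfloor$ and $S'=S-3$. The hard MDPs have states $[S']\cup\{s_\circ,s_+,s_-\}$ and start in $s_\circ$. Actions matter only at the *sites*
$$\mathcal I=\{2,4,\dots,2h_0\}\times[S'],\qquad HS/32\le|\mathcal I|\le HS/4.$$

**Definition 2.** A site $i$ is *$(n,\tau,p)$-restless* if every set $\mathcal U$ of at least $A/2$ actions satisfies $\mathbb P(\max_{a\in\mathcal U}z_{i,a}(n)\ge\tau)\ge p$. It is *$(n,\tau,p)$-calm* if some such set satisfies $\mathbb P(\max_{a\in\mathcal U}|z_{i,a}(n)|\ge\tau)\le p$.

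By (A2), a site that is not $(n,\tau,p)$-restless is $(n,\tau,2p)$-calm. Calmness persists when $\tau$ increases and, by (A1), when $n$ increases.

Suppose $\beta_k=1$ and take $\tau=H$. If most sites are restless, we use deterministic rewards with gap about $H/\sqrt n$. Each site then makes about $An$ mistakes within $K\approx SAn/p$ episodes, which gives overhead $\sqrt{Hp}$.

If most sites are calm, we let each episode visit one site, whose outcome has variance of order $H^2$. Many actions then stay at $O(n)$ samples for $HSAn/p\approx HK$ episodes. One of them can hide an advantage of order $H/\sqrt n$, which gives overhead $1/\sqrt p$.

### 5.2 Regret Decomposition

As in [13], we split $\Gamma_k$ into a pessimism term $V_1^*-\overline V_{1,k}$ and an estimation error $\overline V_{1,k}-V_1^{\pi^k}$. The second is controlled along the played trajectories.

The main part of the first is the empirical error $\Phi_k$ along an optimal policy. Let $\mu_{k,j}$ be the mass this policy places on counts of order $2^jN_0$. A total variance bound gives
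$$\Phi_k\le\frac1{2J}\sum_j2^{-j/2}\min\{\mu_{k,j},\sqrt{\mu_{k,j}}\}.$$
Conversely, the seed $j$ raises the estimated value by $2^{-j/2}\mu_{k,j}$, up to the error $\Phi_k$. The played policy must account for this increase, and only a limited total bonus is available below the cutoff. Together these facts give an inequality that we solve for the average of $\Phi_k$.

## 6 Conclusion

The best regret of count-based exploration with logarithmic time dependence is $\widetilde\Theta(H^{5/4}\sqrt{SAT})$. One seed attains it, while Gaussian noise and deterministic bonuses do not.

These statements concern expected regret, the planner (1) and Definition 1. They do not cover schedules that change the shape of the bonus with $k$, and we have not optimized the constants. Whether the lower bound survives without (A2), that is, for noise biased toward pessimism, remains open.

## References

1. P. Agrawal, J. Chen, N. Jiang. Improved worst-case regret bounds for randomized least-squares value iteration. AAAI, 2021.
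2. S. Agrawal, N. Goyal. Near-optimal regret bounds for Thompson sampling. JACM, 2017.
3. M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
4. K. Banihashem, M. Hajiaghayi, S. Shin, A. Slivkins. Bandit social learning under myopic behavior. NeurIPS, 2023.
5. R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
6. O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
7. Z. Huang, B. Hu, J. Pan. Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits. arXiv:2605.09277.
8. T. Jin, X. Yang, X. Xiao, P. Xu. Thompson sampling with less exploration is fast and optimal. ICML, 2023.
9. H. Lee, M.-h. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
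10. P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, M. Valko. Fast active learning for pure exploration in reinforcement learning. ICML, 2021.
11. D. Russo. Worst-case regret bounds for exploration via randomized value functions. NeurIPS, 2019.
12. A. Strehl, M. Littman. An analysis of model-based interval estimation for Markov decision processes. JCSS, 2008.
13. Z. Xiong, R. Shen, Q. Cui, M. Fazel, S. S. Du. Near-optimal randomized exploration for tabular Markov decision processes. arXiv:2102.09703.
14. G. Zamir, V. Boone, M. Zurek, Y. Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165.
15. Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586.

## Appendix A. Notation

We generate a run by giving each tuple an infinite *stack* of i.i.d. outcomes, read in order. The stacks and seeds are mutually independent.

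Write $x_h^k=(h,s_h^k,a_h^k)$, and let $\mathbb E_k$ condition on the past and on the seed of episode $k$. Let $d_k(x)$ be the probability that $\pi^k$ visits $x$, so that $\langle d_k,f\rangle=\mathbb E_k\sum_hf(x_h^k)$. Each pair $(x,N)$ occurs at most once as $(x_h^k,N_k(x_h^k))$. Hence
$$\sum_{k\le K}\sum_h\frac1{N_k(x_h^k)}\le X\ln(eK).\tag{2}$$
The model error is $\theta_k(x)=\hat R^k_x-R_x+\langle\hat P^k_x-P_x,\overline V_{h+1,k}\rangle$.

## Appendix B. Accuracy of the Estimated Value

**Lemma 1.** Let $U_{h,k}=\overline V_{h,k}-V_h^{\pi^k}$. For every count-based rule, MDP and step $h$,
$$\mathbb E_k|U_{h,k}(s_h^k)|\le\langle d_k,|w_k|+|\theta_k|\rangle,\qquad\mathbb E\sum_{k\le K}|U_{h,k}(s_h^k)|\le\mathcal E(K).$$

*Proof.* The value $V_h^{\pi^k}(s)$ lies in the clipping interval, so clipping does not increase the distance to it. For $x=(h,s,\pi_h^k(s))$ this gives
$$|U_{h,k}(s)|\le|w_k(x)|+|\theta_k(x)|+\langle P_x,|U_{h+1,k}|\rangle.$$
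Unrolling proves the first claim.

By (A1), (A3), Cauchy–Schwarz and (2),
$$\mathbb E\sum_{k,h}|w_k(x_h^k)|\le2\beta_KB\sqrt{HXK\ln(eK)}.$$
Next, $|\theta_k(x)|\le|\hat R_x^k-R_x|+2H\|\hat P_x^k-P_x\|_1$. For estimates formed from the first $N-1$ entries of a stack, the right side has expectation at most
$$\frac2{\sqrt N}+2H\,\frac{\sqrt{SN}+1}N\le6H\sqrt{S/N}.$$
Summing over all $x$ and all $N\le K$ gives at most $12XH\sqrt{SK}$. The two totals add up to at most $\mathcal E(K)$. ∎

## Appendix C. Over-Exploration

**Lemma 2.** Let $i$ be $(n,\tau,p)$-restless, and write $z_a=z_{i,a}(n)$. There is an action $a^*$ such that every set $\mathcal U\not\ni a^*$ with $|\mathcal U|\ge3A/4$ satisfies
$$\mathbb P\Big(\max_{a\in\mathcal U}z_a\ge\max\{\tau,z_{a^*}\}\Big)\ge p/2.$$

*Proof.* Suppose that every action $a$ has a violating set $\mathcal U(a)$, and call the corresponding event $E_a$. Since $\sum_a|\mathcal U(a)|>\binom A2$, there are actions $a,a'$ with $a'\in\mathcal U(a)$ and $a\in\mathcal U(a')$.

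The set $\mathcal U=\mathcal U(a)\cap\mathcal U(a')$ has at least $A/2$ elements. Suppose its maximum is at least $\tau$. Then $E_a$ occurs if $z_{a'}\ge z_a$, and $E_{a'}$ occurs otherwise. So the maximum over $\mathcal U$ reaches $\tau$ with probability less than $p$, a contradiction. ∎

**Lemma 3.** Let $p\in(0,1]$, $u\in(0,H]$ and $n=\lfloor pK/(100SA)\rfloor$. Assume $n\ge4H^2$ and $\mathcal E(K)\le upK/128$. If at least half of the sites are $(n,u/\beta_{\lceil K/2\rceil},p)$-restless, then $\rho(K)\ge cu\sqrt{p/H}$.

*Proof.* **The MDP.** At odd steps below $2h_0$, the state $s_\circ$ moves to a uniform state of $[S']$. All other transitions lead to $s_\circ$. At each site, one action pays $\Delta=u/(4\sqrt n)$ deterministically. At a restless site this is the action $a^*$ of Lemma 2. All other rewards are zero. Since $\Delta\le u/(8H)$, all true values lie in $[0,u/8]$.

Fix a restless site $i=(h,s)$. Each episode visits it with probability $1/S'$, whatever the past and the seed. Let $m_k$ count the plays of actions other than $a^*$ at $i$ before episode $k$. We claim that
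$$\mathbb E\,m_{K+1}\ge An/32.\tag{3}$$
This is immediate if $\mathbb P(m_{K+1}\ge An/8)\ge1/4$, so assume the opposite.

**Favorable episodes.** For $k>K/2$, the number of earlier visits to $i$ is binomial with mean at least $K/(3S)\ge33An$. By Chebyshev's inequality, it is at least $17An$ with probability at least $3/4$. So with probability at least $1/2$, this holds together with $m_k<An/8$.

In that case $n_k(i,a^*)\ge16An\ge64n$. Moreover, the set $\{a\ne a^*:n_k(i,a)<n\}$ has at least $A-\lceil A/8\rceil\ge3A/4$ elements. The seed is independent of the past. By Lemma 2, with conditional probability at least $p/2$, some $a$ in this set has
$$y:=\beta_kz^k_{i,a}(n)\ge\max\{u,\ \beta_kz^k_{i,a^*}(n)\}.$$
Call episode $k$ *favorable* if all these events occur and $V:=\overline V_{h+1,k}(s_\circ)$ satisfies $|V|\le u/4$.

The state at step $h+1$ is always $s_\circ$. By Lemma 1, the expected number of episodes with $|V|>u/4$ is at most $8\mathcal E(K)/u\le pK/16$. The expected number of favorable episodes is therefore at least $pK/8-pK/16=pK/16$.

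**Mistakes.** Consider a favorable episode, and put $N=N_k(i,a)\le n$. By (A1),
$$\overline Q_{h,k}(s,a)\ge V-\frac u{4N}+\frac y{\sqrt N}\ge V+\frac{3y}{4\sqrt n},$$
$$\overline Q_{h,k}(s,a^*)\le V+\Delta+\frac u{256n}+\frac{2y}{\sqrt{64n}}<V+\frac{3y}{4\sqrt n}.$$
So a visit to $i$ in this episode is a mistake. It follows that $\mathbb E\,m_{K+1}\ge pK/(16S')\ge An$, which proves (3).

Each mistake costs $\Delta$. Summing over the restless sites gives
$$\mathbb E\,\mathrm{Reg}(M,K)\ge\frac{|\mathcal I|}2\cdot\frac{An}{32}\cdot\Delta\ge cHu\sqrt{pSAK}.$$
Divide by $H\sqrt{XK}$. ∎

## Appendix D. Under-Exploration

**Lemma 4.** There are absolute constants $p_0\in(0,1)$ and $n_0\ge4$ with the following property. Let $p\in(0,1]$ and $n=\lceil pK/X\rceil$. Assume $n\ge n_0$ and $\mathcal E(K)\le p_0pK$. If at least half of the sites are $(n,H/\beta_K,p_0p)$-calm, then $\rho(K)\ge c/\sqrt p$.

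*Proof.* **The MDPs.** At step $2t-1$, for $t\le h_0$, the state $s_\circ$ moves to a uniform state of $[S']$ with probability $1/(h_0-t+1)$. In all other cases it stays. Each episode therefore visits exactly one site, uniformly and independently of the past and the seed.

Put $\gamma=1/\sqrt n$, and let $\mathbf a=(\mathbf a_i)_{i\in\mathcal I}$ have entries in $\{0,1,\dots,A\}$. At site $i$, action $a\in[A]$ leads to $s_+$ with probability $(1+\gamma\mathbf 1\{a=\mathbf a_i\})/2$, and otherwise to $s_-$. Both states are absorbing. The only reward is $1$ in $s_+$ at each step after $2h_0$, for a total of $H'=H-2h_0\ge H/2$.

Fix a calm site $i=(h,s)$ and its set $\mathcal U$. Fix the other coordinates of $\mathbf a$ arbitrarily, and write $\mathbb P_a$ for the law with $\mathbf a_i=a$. In Steps 1 and 2 we work under $\mathbb P_0$.

**Step 1: most episodes are nearly greedy.** Let $g_k=\overline V_{h+1,k}(s_+)-\overline V_{h+1,k}(s_-)$. Call episode $k$ *exceptional* if
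$$g_k<H/4\qquad\text{or}\qquad\max_{a\in\mathcal U}|z^k_{i,a}(n)|\ge H/\beta_K.$$
Each of $s_+,s_-$ is occupied at step $h+1$ with conditional probability at least $1/(4h_0)\ge1/H$. Lemma 1 gives $\mathbb E\sum_k|g_k-H'|\le H\mathcal E(K)$.

The expected number of exceptional episodes is thus at most $4\mathcal E(K)+p_0pK\le5p_0pK$. The expected number that also visit $i$ is at most
$$5p_0pK/|\mathcal I|\le160p_0An.\tag{4}$$

Encode the stack of $(i,a)$ by signs $\pm1$, with partial sums $W_a(m)$. Suppose episode $k$ is not exceptional and $a\in\mathcal U$ has count $m\ge n$. Then
$$\left|\overline Q_{h,k}(s,a)-\overline V_{h+1,k}(s_-)-\frac{g_k}2\Big(1+\frac{W_a(m)}m\Big)\right|\le\frac{2H}{m+1}+\frac{2H}{\sqrt{m+1}}\le\frac{4H}{\sqrt n}.$$
Consequently, $a$ is not played if some $a'\in\mathcal U$ with count $m'\ge n$ satisfies
$$\frac{W_{a'}(m')}{m'}-\frac{W_a(m)}m>\frac{64}{\sqrt n}.\tag{5}$$

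**Step 2: many actions are abandoned.** Call $a\in\mathcal U$ *regular* if $|W_a(m)|/m\le2/\sqrt n$ for all $m\ge n$. The averages form a reverse martingale, so Doob's maximal inequality shows that $a$ is regular with probability at least $3/4$.

Let $F_a$ be the event that one of the following holds:

- Action $a$ is played fewer than $n$ times at $i$ in the $K$ episodes.
- Action $a$ is played at least $n$ times, $W_a(n)\le2\sqrt n$, and another regular action of $\mathcal U$ reaches $n$ plays before $a$ does.

Among the regular actions, $F_a$ can fail only for the first to reach $n$ plays. Since $|\mathcal U|\ge A/2\ge2$,
$$\sum_{a\in\mathcal U}\mathbb P_0(F_a)\ge\tfrac34|\mathcal U|-1\ge A/8.$$

Let $F_a'$ be the event that $W_a(m)-W_a(n)\le-201\sqrt n$ for all $m\in[2n,3n]$. It holds if $W_a(2n)-W_a(n)\le-203\sqrt n$ and the walk then stays within $2\sqrt n$ of $W_a(2n)$ for $n$ steps. By the central limit theorem and Kolmogorov's inequality, $\mathbb P_0(F_a')\ge\kappa$ for an absolute $\kappa>0$, provided $n_0$ is large enough.

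The event $F_a'$ depends only on the entries of the stack of $(i,a)$ after the $n$-th. The event $F_a$ does not depend on those entries, because the run does not read them up to the $n$-th play of $a$. The two events are therefore independent.

On $F_a\cap F_a'$, whenever $a$ has count $m\in[2n,3n]$, we have $W_a(m)/m\le-199/(3\sqrt n)<-66/\sqrt n$. At that time another regular action already has count at least $n$, so (5) holds. Thus $a$ can exceed $3n$ plays only by being played in at least $n$ exceptional episodes.

Let $E_a=\{n_{K+1}(i,a)\le3n\}$ and choose $p_0=\kappa/2560$. By (4),
$$\sum_a\mathbb P_0(E_a)\ge\kappa A/8-160p_0A=\kappa A/16.$$

**Step 3: change of measure.** The event $E_a$ depends on the stack of $(i,a)$ only through its first $3n$ entries. By Cauchy–Schwarz,
$$\mathbb P_0(E_a)^2\le(1-\gamma^2)^{-3n}\,\mathbb P_a(E_a)\le32\,\mathbb P_a(E_a).$$
Jensen's inequality gives $\frac1A\sum_a\mathbb P_a(E_a)\ge\kappa':=(\kappa/16)^2/32$.

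The number of visits to $i$ is binomial with mean $\nu=K/|\mathcal I|\ge16K/X\ge12n$. It falls below $\nu/2$ with probability at most $4/\nu$, which is at most $\kappa'/2$ for large enough $n_0$. Otherwise, on $E_a$, at least $\nu/4$ visits use an action other than $a$. Under $\mathbb P_a$, each such visit costs $\gamma H'/2\ge H/(4\sqrt n)$.

Now draw $\mathbf a$ uniformly from $[A]^{\mathcal I}$ and sum over the calm sites. The average expected regret is at least
$$\frac{|\mathcal I|}2\cdot\frac{\kappa'}2\cdot\frac\nu4\cdot\frac H{4\sqrt n}\ge cH\sqrt{XK/p}.$$
Some $\mathbf a$ attains this bound. ∎

## Appendix E. Good Events

Appendices E and F concern Algorithm 1, for which $w_k\ge0$ and $\overline V_{h,k}\ge0$. Define
$$v(x)=1+\mathrm{Var}_{P_x}(V^*_{h+1})\le H^2,\qquad\psi_h=(H-V_h^*)^2,\qquad e_k(x)=2\sqrt{\frac{v(x)L}{N_k(x)}}+\frac{2HL}{N_k(x)}.$$
Let $\mathcal G_k$ be the event that, for all $x$ and $s'$, with $N=N_k(x)$,
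$$|\hat R^k_x-R_x+\langle\hat P^k_x-P_x,V^*_{h+1}\rangle|\le e_k(x),\tag{6}$$
$$|\hat P^k_x(s')-P_x(s')|\le\sqrt{2P_x(s')L/N}+2L/N,\tag{7}$$
$$\langle P_x-\hat P_x^k,\psi_{h+1}\rangle\le H^2\sqrt{L/N}+H^2/N.\tag{8}$$
This event is determined before $\xi_k$ is drawn.

**Lemma 5.** For $k\le\bar K$, we have $\mathbb P(\mathcal G_k^c)\le1/(H\bar K)$.

*Proof.* Fix $x$ and a count $n<\bar K$. By Bernstein's inequality, a sum of $n$ i.i.d. variables in $[0,b]$ with variance $\sigma^2$ is within $\sqrt{2n\sigma^2L}+2bL/3$ of its mean, except with probability $2e^{-L}$. Dividing by $N=n+1$ adds a bias of at most $b/N$.

Applied to $r+V_{h+1}^*(s')$, whose variance is at most $2v(x)$, this gives (6). Applied to transition indicators, it gives (7). Hoeffding's inequality gives (8), except with probability $e^{-L}$. The total failure probability is at most $X\bar K(2S+3)e^{-L}\le1/(H\bar K)$. ∎

Since $\langle P_x,V^*_{h+1}\rangle\le V_h^*(s)\le H$, every tuple $x=(h,s,a)$ satisfies
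$$v(x)\le1+\langle P_x,\psi_{h+1}\rangle-\psi_h(s).\tag{9}$$
Telescoping along $\pi^k$ gives
$$\langle d_k,v\rangle\le H+H^2\le2H^2.\tag{10}$$

## Appendix F. Regret Decomposition

Write $D_{h,k}=\overline V_{h,k}-V_h^*$.

### F.1 Pessimism Term

Fix an optimal policy $\pi^*$. Consider the chain that starts at $s_1$, follows $\pi^*$ and moves according to $\hat P^k$. It is killed with the mass missing from $\hat P^k$. We stop it when it first reaches a tuple with $N_k(x)\le N_0$.

For $N_k(x)>N_0$, let $\hat d_k(x)$ be the probability that the chain visits $x$. Set $\hat d_k(x)=0$ otherwise. Define
$$\Phi_k=\langle\hat d_k,e_k\rangle,\qquad\zeta_k=\sum_h(H-h+1)\Pr(\text{the chain is stopped at step }h),$$
$$\mu_{k,j}=\sum_x\hat d_k(x)\,\mathbf 1\{2^{j-1}N_0<N_k(x)\le2^jN_0\},\qquad j=1,\dots,J.$$
These quantities are determined before $\xi_k$ is drawn. Let $\varphi(t)=\min\{t,\sqrt t\}$.

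**Lemma 6.** On $\mathcal G_k$, the following hold.

(a) $D_{1,k}(s_1)\ge-\zeta_k-\Phi_k$.

(b) If $\xi_k=j\ge1$, then $D_{1,k}(s_1)\ge\zeta_k+2^{-j/2}\mu_{k,j}-\Phi_k$.

(c) $\Phi_k\le\frac1{2J}\sum_{j=1}^J2^{-j/2}\varphi(\mu_{k,j})$.

*Proof.* Let $x=(h,s,\pi_h^*(s))$. The quantity $\hat R_x^k+\langle\hat P_x^k,\overline V_{h+1,k}\rangle+\min\{w_k(x),1\}$ is at most $\overline Q_{h,k}(s,\pi_h^*(s))$ and at most $2(H-h+1)$. It is therefore at most $\overline V_{h,k}(s)$. By (6),
$$D_{h,k}(s)\ge\min\{w_k(x),1\}-e_k(x)+\langle\hat P_x^k,D_{h+1,k}\rangle.$$
Unroll this inequality until the chain is stopped. At a stopping tuple we always have $D_{h,k}(s)\ge-(H-h+1)$, which proves (a).

If $\xi_k=j\ge1$, then $w_k(x)\ge2H$ at a stopping tuple. There $\overline V_{h,k}(s)=2(H-h+1)$, so $D_{h,k}(s)\ge H-h+1$. Also $\min\{w_k,1\}\ge2^{-j/2}$ on the tuples counted by $\mu_{k,j}$. This proves (b).

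For (c), note that $N_k(x)>N_0\ge H^2L$ implies $e_k(x)\le4\sqrt{v(x)L/N_k(x)}$. It also makes the right side of (8) at most $2H$, so (9) gives
$$v(x)\le1+2H+\langle\hat P_x^k,\psi_{h+1}\rangle-\psi_h(s).$$
Telescoping along the stopped chain, with $0\le\psi\le H^2$, yields $\langle\hat d_k,v\rangle\le H+2H^2+H^2\le4H^2$.

By $v\le H^2$ and Cauchy–Schwarz, the tuples counted by $\mu_{k,j}$ contribute to $\Phi_k$ at most
$$4\sqrt{\frac{2L}{2^jN_0}}\,\min\{H\mu_{k,j},\ 2H\sqrt{\mu_{k,j}}\}\le\frac{12H\sqrt L}{\sqrt{N_0}}\,2^{-j/2}\varphi(\mu_{k,j}).$$
The prefactor equals $1/(2J)$. Since $2^JN_0\ge\bar K$, these $J$ ranges cover all counts above $N_0$. ∎

### F.2 Estimation Error Term

Let $\epsilon_k(x)=2\sqrt{v(x)L/N_k(x)}+9H^2SL/N_k(x)$.

**Lemma 7.** On $\mathcal G_k$, we have $\frac12\Gamma_k+D_{1,k}(s_1)\le\frac32\langle d_k,w_k+\epsilon_k\rangle$.

*Proof.* We split the transition error as in [3]. Use (6), (7), the bound $|D_{h+1,k}|\le2H$ and the inequality $\sqrt{2PL/N}\le P/(3H)+3HL/(2N)$. They give
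$$|\theta_k(x)|\le\epsilon_k(x)+\frac1{3H}\langle P_x,|D_{h+1,k}|\rangle.$$
Put $Y=\langle d_k,w_k+|\theta_k|\rangle$. Pointwise, $|D_{h,k}|\le|U_{h,k}|+V_h^*-V_h^{\pi^k}$. Along $\pi^k$, the first term has mean at most $Y$ by Lemma 1. The difference $V_h^*-V_h^{\pi^k}$ has mean at most $\Gamma_k$, since that mean is the expected sum of the action gaps from step $h$ onward. Hence
$$Y\le\langle d_k,w_k+\epsilon_k\rangle+\tfrac13(Y+\Gamma_k).$$
Solve for $Y$ and use $\Gamma_k+D_{1,k}(s_1)=U_{1,k}(s_1)\le Y$. ∎

### F.3 Bounds on Individual Terms

**Lemma 8.** Let $q=p/J$ and $Z=(2HN_0+9H^2S)XL$. For $K\le\bar K$ and $1\le j\le J$,
$$\mathbb E\sum_{k\le K}\mathbf 1\{\xi_k=j\}\langle d_k,w_k+\epsilon_k\rangle\le2XN_02^{j/2}+3HL\sqrt{qXK}+Z,\tag{11}$$
$$\mathbb E\sum_{k\le K}\langle d_k,w_k+\epsilon_k\rangle\le\sqrt{pHN_0XKL}+3HL\sqrt{XK}+Z.\tag{12}$$

*Proof.* Replace each inner product by the sum along the played trajectory. By (2), the terms proportional to $1/N_k$ contribute at most $Z$ to either bound.

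In (11), the square-root part of $w_k$ sums to at most
$$X\sum_{N\le2^jN_0}\sqrt{N_0/N}\le2XN_02^{j/2}.$$
By Cauchy–Schwarz, (2) and (10), the square-root part of $\epsilon_k$ contributes at most $2\sqrt L\sqrt{2H^2qK}\sqrt{XL}\le3HL\sqrt{qXK}$.

For (12), the same argument applies to $\epsilon_k$ with $q$ replaced by $1$. The episodes with $\xi_k\ne0$ contain $pHK$ steps in expectation. Cauchy–Schwarz and (2) therefore bound the square-root part of $w_k$ by $\sqrt{N_0\cdot pHK\cdot XL}$. ∎

## Appendix G. Proof of the Main Theorems

**Proof of Theorem 1.** For a sequence $f_k$, write $\bar f=\frac1K\sum_{k\le K}\mathbb E[\mathbf 1_{\mathcal G_k}f_k]$. Set
$$\omega=\frac{3XN_0}{qK},\qquad\eta=5HL\sqrt{\frac X{qK}}+\frac{2Z}{qK}.$$
On $\mathcal G_k\cap\{\xi_k=j\}$, Lemmas 6(b) and 7 and $\Gamma_k\ge0$ give
$$\zeta_k+2^{-j/2}\mu_{k,j}-\Phi_k\le\tfrac32\langle d_k,w_k+\epsilon_k\rangle.$$
The left side and $\mathcal G_k$ are independent of $\xi_k$, and $\mathbb P(\xi_k=j)=q$. Take expectations, sum over $k$ and apply (11). This yields
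$$\bar\zeta+2^{-j/2}\bar\mu_j\le2^{j/2}\omega+\bar\Phi+\eta.\tag{13}$$

The function $\varphi$ is increasing and concave with $\varphi(0)=0$. It is therefore subadditive, and $\varphi(a+b)\le\sqrt a+b$. By Lemma 6(c), Jensen's inequality and (13),
$$\bar\Phi\le\frac1{2J}\sum_{j=1}^J2^{-j/2}\varphi\big(2^j\omega+2^{j/2}(\bar\Phi+\eta)\big)\le\tfrac12\big(\sqrt\omega+\bar\Phi+\eta\big).$$
Thus $\bar\Phi\le\sqrt\omega+\eta$. Taking $j=1$ in (13) gives $\bar\zeta\le\sqrt2\,\omega+\sqrt\omega+2\eta$.

On $\mathcal G_k$, Lemmas 6(a) and 7 give $\Gamma_k\le3\langle d_k,w_k+\epsilon_k\rangle+2(\zeta_k+\Phi_k)$. By Lemma 5 and (12),
$$\mathbb E\,\mathrm{Reg}(M,K)\le1+3\Big(\sqrt{pHN_0XKL}+3HL\sqrt{XK}+Z\Big)+2K\big(\sqrt2\,\omega+2\sqrt\omega+3\eta\big).$$
Substituting $N_0=\widetilde O(H^2)$, $q=p/J$ and $Z=\widetilde O(H^4SA+H^3S^2A)$ proves the theorem. ∎

**The size conditions.** The function $\mathcal E$ is increasing, and a large $K$ satisfies both $\mathcal E(H^2K)\le K/(C_0X\Lambda_2)$ and $K\ge C_0^2H^4X^4$. Below, Lemma 3 is applied with probability parameter $\Omega(1/H)$ and with $up=\Omega(1/(X\Lambda_2))$. Lemma 4 is applied with probability parameter at least $1/H$, at a number of episodes between $K$ and $H^2K$. Their conditions on $n$ and $\mathcal E$ therefore hold once $C_0$ is large enough.

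**Proof of Theorem 2.** Put $p'=p_0p/2$, $\tau=H/\beta_{HK}$ and $n=\lfloor p'K/(100SA)\rfloor$.

If at least half of the sites are $(n,\tau,p')$-restless, apply Lemma 3 with $p'$ and $u=H/\Lambda_1$. It gives $\rho(K)\ge c\sqrt{Hp}/\Lambda_1$.

Otherwise at least half of the sites are $(n,\tau,p_0p)$-calm. They remain calm at the larger count $\lceil pHK/X\rceil$. Lemma 4 with $HK$ episodes gives $\rho(HK)\ge c/\sqrt p$.

The last assertion follows by taking $p=H^{-1/2}$. ∎

**Proof of Theorem 3.** Put $\tau=H/\beta_{H^2K}$, $n=\lfloor K/(1000SA)\rfloor$ and $\ell=\sqrt{2\ln(2AH/p_0)}$. Call an action $a$ *heavy* at site $i$ if the mean and the standard deviation of $z_{i,a}(n)$ add up to at least $\tau/\ell$. Then
$$\mathbb P(z_{i,a}(n)\ge\tau/\ell)\ge\tfrac1{10}\ \text{ for heavy }a,\qquad\mathbb P(|z_{i,a}(n)|\ge\tau)\le2e^{-\ell^2/2}=\frac{p_0}{AH}\ \text{ otherwise.}$$
A site with more than $A/2$ heavy actions is $(n,\tau/\ell,1/10)$-restless. By a union bound, every other site is $(n,\tau,p_0/H)$-calm.

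If at least half of the sites are of the first kind, Lemma 3 with $u=H/(\ell\Lambda_2)$ gives $\rho(K)\ge c\sqrt H/(\ell\Lambda_2)$. Otherwise apply Lemma 4 with $H^2K$ episodes and $p=1/H$. Its count is $\lceil K/(SA)\rceil\ge n$, and it gives $\rho(H^2K)\ge c\sqrt H$. For deterministic $z$, the same argument works with $\ell=1$, since the two probabilities above are then $1$ and $0$.

For $\mathsf{SSR}_{\rm Ho}$ we have $\beta_k\ge1$ and $\mathbb P(H\hat z\ge H)>1/10$. Every site is therefore $(n,H/\beta_{\lceil K/2\rceil},1/10)$-restless. Lemma 3 with $u=H$ gives $\rho(K)\ge c\sqrt H$. ∎

Finally, suppose every $z_x$ is constant in $n$. Then calmness does not depend on $n$, and both thresholds $\tau$ above are at most $H/\beta_K$. In both proofs, Lemma 4 can therefore be applied with $K$ episodes. The lower bounds then hold for $\rho(K)$ alone, as stated in Section 4.2.
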